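# A short proof that the mixing relaxation solves lot-sizing with non-decreasing capacities and monotone costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Wolsey proved that a relaxation built from mixing sets solves the single item lot-sizing problem when the capacities are non-decreasing, the variable costs are of Wagner-Whitin type, and the set-up costs are non-increasing. We give a short, self-contained proof of their theorem under the same hypotheses.

Given any point of the relaxation, we treat its stock levels as storage limits and set up only when the stock runs short. A single counting lemma shows that, up to any period, this uses no more set-ups than the given point. In linear time we obtain a feasible plan that is at least as cheap for all costs of the above type. We also give direct proofs that the associated compact linear program can be built in quadratic time and describes the convex hull of the relaxation.

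**Keywords:** lot-sizing, non-decreasing capacities, mixing sets, greedy algorithm, extended formulation

## 1 Introduction

Capacitated single item lot-sizing is NP-hard in general [2, 5]. It becomes polynomial when the capacities are non-decreasing, the production and storage costs are non-speculative (Wagner-Whitin), and the set-up costs are non-increasing [2]. For this case, denoted $WW^*$-$C(ND)$, Pochet and Wolsey [12] constructed a relaxation that is an intersection of mixing sets, and proved that it solves the problem. A compact linear programming formulation follows.

Our purpose is to give a simpler proof of that theorem. The proof has the following properties:

i) It needs one lemma, which says that the right-hand sides of the relaxation count the set-ups of a greedy plan.

ii) It uses no regeneration intervals, no extremal choice of an optimal solution, no exchange arguments, and no recursion or inequalities linking different right-hand sides.

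iii) It applies to every point of the relaxation, optimal or not. It turns the point into a feasible plan in $O(n)$ operations, where $n$ is the number of periods, without looking at the costs.

We next review earlier work. Bitran and Yanasse [2] solved $WW^*$-$C(ND)$ by dynamic programming in $O(n^4)$ time. Quadratic algorithms are due to Chung and Lin [3] and to van den Heuvel and Wagelmans [7]. Mixing sets arose in constant capacity lot-sizing [10] and were studied by Günlük and Pochet [6]. The extended formulation used below comes from Miller and Wolsey [9], see also [11]. More general convex hull results were obtained by Conforti et al. [4] through network formulations, and by Yu and Küçükyavuz [13] through $L^\natural$-convexity. Such results describe the convex hull of a relaxation. They do not show that the relaxation has the right optimal value when capacities vary.

The only earlier proof of that fact known to us is the one in [12]. Our comparisons and statement numbers refer to its discussion paper version. That proof first establishes a backward recursion for the right-hand sides by case analysis, together with three further relations between them. It then takes a stock-minimal, lexicographically minimal optimum and determines its form on each regeneration interval, through three claims and two exchange arguments.

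We owe the greedy plan to [12], where it is used to compute the right-hand sides. Our Lemma 1 is a closed-form version of the forward procedure and Lemma 1 of that paper, and we prove it from the definitions. The new step is to run the greedy plan with its stock truncated at the levels of the relaxed solution. This step replaces the recursion, the three relations and the three claims.

**Outline.** Section 2 gives the model and the statements. Section 3 proves the counting lemma, and Section 4 deduces the main theorem. Section 5, which is not needed for the main theorem, treats the linear program. Section 6 concludes.

## 2 Formulations and Main Results

### 2.1 The Lot-Sizing Model

For any vector $w$ we write $w_{kt}=\sum_{u=k}^t w_u$, an empty sum being zero. Also $r^+=\max\{r,0\}$. Period $t\in\{1,\dots,n\}$ has demand $D_t$ and capacity $C_t$. Throughout we assume that

$$0<C_1\le\dots\le C_n \qquad\text{and}\qquad 0\le D_t\le C_t \ \text{ for all } t. \tag{1}$$

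This is the setting of [12], where the capacities appear as divisors and so are implicitly positive. The condition $D_t\le C_t$ is the usual normalization of a feasible instance, obtained by moving excess demand to the preceding period.

A *feasible plan* consists of production levels $x$, stocks $s$ and set-ups $y$ such that

$$s_{t-1}+x_t=D_t+s_t,\qquad 0\le x_t\le C_ty_t \qquad \text{for } 1\le t\le n, \tag{2}$$

$$s_0=s_n=0,\qquad s\in\mathbb R_+^{n+1},\qquad y\in\{0,1\}^n. \tag{3}$$

The problem is to find a feasible plan minimizing $\sum_t(p'_tx_t+h'_ts_t+q_ty_t)$. After $x$ is eliminated by (2), this cost equals, up to a constant,

$$hs+qy=\sum_{t=1}^{n-1}h_ts_t+\sum_{t=1}^n q_ty_t,\qquad\text{where } h_t=p'_t+h'_t-p'_{t+1}.$$

Problem $WW^*$-$C(ND)$ is the case in which

$$h\ge 0\qquad\text{and}\qquad q_1\ge\dots\ge q_n. \tag{4}$$

The set-up costs may have either sign.

### 2.2 The Mixing Set Relaxation

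Let $X_0$ be the set of $(s,y)\in\mathbb R_+^{n+1}\times\{0,1\}^n$ with $s_n=0$ and $s_{i-1}+\sum_{u=i}^jC_uy_u\ge D_{ij}$ for all $1\le i\le j\le n$. Following [12], put

$$\delta_{kt}=\min\{s_{k-1}+C_ky_{kt}:(s,y)\in X_0\}\qquad\text{for }1\le k\le t\le n.$$

Only periods $k,\dots,t$ matter here:

$$\delta_{kt}=\min\Big\{b+C_ky_{kt}:\ b\ge0,\ \ y_j\in\{0,1\}\ \text{ and }\ b+\sum_{u=k}^jC_uy_u\ge D_{kj}\ \text{ for }k\le j\le t\Big\}. \tag{5}$$

Indeed, a solution of (5) extends to a point of $X_0$. Take $s_{k-1}=b$, set $y_u=1$ outside $[k,t]$, make the other stocks except $s_n$ large, and use $D_u\le C_u$.

The *mixing set relaxation* $X_R$ is the set of $(s,y)$ satisfying (3) and

$$s_{k-1}+C_ky_{kt}\ge\delta_{kt}\qquad\text{for }1\le k\le t\le n. \tag{6}$$

Summing (2) shows that every feasible plan has $(s,y)\in X_0$, and hence $(s,y)\in X_R$. The main theorem is the following.

**Theorem 1** (Pochet and Wolsey [12, Theorem 4]). *Under (1) and (4), the relaxation*

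$$\min\{hs+qy:(s,y)\in X_R\}$$

*solves $WW^*$-$C(ND)$. That is, the two problems have the same optimal value, and some optimal solution of the relaxation is the $(s,y)$ part of a feasible plan.*

We derive it from a statement that does not mention costs.

**Theorem 2.** *Assume (1). For every $(s,y)\in X_R$ there is a feasible plan $(x^*,s^*,y^*)$ with*

$$s^*\le s,\qquad y^*_{1t}\le y_{1t}\ \text{ for }1\le t<n,\qquad y^*_{1n}=y_{1n}.$$

*It can be computed from $(s,y)$ in $O(n)$ arithmetic operations.*

In words, every point of the relaxation can be made feasible by postponing set-ups and lowering stocks.

### 2.3 The Linear Program

Let $f^k_t$ be the fractional part of $\delta_{kt}/C_k$, and let $f^k_{n+1}=0$. Let $Q$ be the polyhedron of all $(s,y,\mu,\sigma)$ with $s_0=s_n=0$, $y\in[0,1]^n$, $\mu\ge0$, $\sigma\ge0$ and, for each $k=1,\dots,n$,

$$s_{k-1}=C_k\Big(\mu^k+\sum_{j=k}^{n+1}f^k_j\sigma^k_j\Big), \tag{7}$$

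$$\sum_{j=k}^{n+1}\sigma^k_j=1, \tag{8}$$

$$y_{kt}+\mu^k+\sum_{j:\,f^k_j\ge f^k_t}\sigma^k_j\ \ge\ \lfloor\delta_{kt}/C_k\rfloor+1\qquad\text{for }k\le t\le n. \tag{9}$$

This system has $O(n^2)$ variables and constraints.

**Theorem 3** (see [12, Theorem 5]). *Assume (1).*

*i) All the $\delta_{kt}$ can be computed in $O(n^2)$ arithmetic operations, rounding included.*

*ii) The projection of $Q$ onto the $(s,y)$ space is $\operatorname{conv}(X_R)$.*

*iii) If (4) holds, the linear program $\min\{hs+qy:(s,y,\mu,\sigma)\in Q\}$ solves $WW^*$-$C(ND)$.*

## 3 Greedy Plans and the δ's

We shall use summation by parts in the form

$$\sum_{u=k}^jc_uw_u=c_jw_{kj}+\sum_{i=k}^{j-1}(c_i-c_{i+1})\,w_{ki}. \tag{10}$$

The *greedy plan* started in period $k$ with stock $a_{k-1}=a\in[0,C_k)$ produces a full batch exactly when the stock does not cover the current demand. Thus, for $j=k,k+1,\dots,n$,

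$$z_j=\begin{cases}1&\text{if }a_{j-1}<D_j,\\0&\text{otherwise,}\end{cases}\qquad\qquad a_j=a_{j-1}+C_jz_j-D_j. \tag{11}$$

Since $0\le D_j\le C_j$, in both cases

$$0\le a_{j-1}<C_j\quad\Longrightarrow\quad 0\le a_{j-1}+C_jz_j-D_j<C_j. \tag{12}$$

As the capacities are non-decreasing, it follows that $0\le a_j<C_j$ for all $j\ge k$.

**Lemma 1.** *The greedy plan started in period $k$ with stock $a\in[0,C_k)$ satisfies*

$$z_{kt}=\Big\lceil\frac{\delta_{kt}-a}{C_k}\Big\rceil\qquad\text{for }k\le t\le n.$$

*Proof.* The pair $(a,z)$ is feasible in (5), so $a+C_kz_{kt}\ge\delta_{kt}$. This gives "$\ge$".

For the converse, let $(b,y)$ be optimal in (5). We count the difference in initial stock as $m=\lceil(b-a)/C_k\rceil$ extra batches in period $k$, and compare with $z$. Put $w_k=m+y_k-z_k$, and $w_u=y_u-z_u$ for $k<u\le t$.

We show that $w_{kj}\ge0$ by induction on $j=k,\dots,t$. If $w_{ki}\ge0$ for $k\le i<j$, then (10) and $C_i\le C_{i+1}$ give the first inequality in

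$$C_jw_{kj}\ \ge\ \sum_{u=k}^jC_uw_u\ \ge\ \Big(b+\sum_{u=k}^jC_uy_u\Big)-\Big(a+\sum_{u=k}^jC_uz_u\Big)\ \ge\ D_{kj}-(D_{kj}+a_j)\ >\ -C_j.$$

Since $w_{kj}$ is an integer, $w_{kj}\ge0$. For $j=t$ this says that $z_{kt}\le m+y_{kt}=\lceil(\delta_{kt}-a)/C_k\rceil$. $\square$

## 4 The Relaxation Is Exact for $WW^*$-$C(ND)$

*Proof of Theorem 2.* Let $(s,y)\in X_R$.

**Step 1: choosing the set-ups.** Run the greedy rule from $a_0=0$, but at the end of each period $t$ discard any stock above $s_t$. That is, choose $z_t$ as in (11), and put

$$a_t=\min\{s_t,\ a_{t-1}+C_tz_t-D_t\}. \tag{13}$$

By (12) we still have $0\le a_{t-1}<C_t$ for all $t$. We show by induction on $t$ that

$$z_{1t}\le y_{1t}. \tag{14}$$

Let $k\le t$ be the last period with $a_{k-1}=s_{k-1}$. It exists because $a_0=s_0$. Nothing is discarded in periods $k,\dots,t-1$, so $z_k,\dots,z_t$ are the set-ups of the greedy plan started in period $k$ with stock $s_{k-1}=a_{k-1}<C_k$. By Lemma 1, (6) and the integrality of $y$,

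$$z_{kt}=\Big\lceil\frac{\delta_{kt}-s_{k-1}}{C_k}\Big\rceil\le y_{kt}.$$

Adding $z_{1,k-1}\le y_{1,k-1}$ gives (14).

**Step 2: restoring the number of set-ups.** Obtain $y^*$ from $z$ by changing its last $y_{1n}-z_{1n}$ zeros into ones. Then $y^*\ge z$ and $y^*_{1n}=y_{1n}$. If no entry in $[1,t]$ was changed, then $y^*_{1t}\le y_{1t}$ by (14). Otherwise $y^*_u=1\ge y_u$ for all $u>t$, and $y^*_{1t}\le y_{1t}$ because the totals agree.

**Step 3: producing only what is needed.** Put $s^*_n=0$ and, for $t=n,\dots,1$,

$$x^*_t=\min\{C_ty^*_t,\ D_t+s^*_t\},\qquad s^*_{t-1}=(D_t+s^*_t-C_ty^*_t)^+.$$

Then (2) holds and $s^*\ge0$. We have $s^*_n\le a_n$, and if $s^*_t\le a_t$, then (13) gives

$$s^*_{t-1}\le(D_t+a_t-C_tz_t)^+\le a_{t-1}.$$

Hence $s^*_t\le a_t\le s_t$ for all $t$. In particular $s^*_0=0$, so the plan is feasible. Each of the three steps takes $O(n)$ operations. $\square$

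*Proof of Theorem 1.* Take any $(s,y)\in X_R$ and the plan given by Theorem 2. By (10) and (4),

$$(hs+qy)-(hs^*+qy^*)=h(s-s^*)+\sum_{t=1}^{n-1}(q_t-q_{t+1})(y_{1t}-y^*_{1t})\ \ge\ 0.$$

So no point of $X_R$ is cheaper than an optimal feasible plan. The $(s,y)$ part of such a plan lies in $X_R$, and is therefore optimal for the relaxation. $\square$

**Example 1.** Let $C=(3,3,8,8)$ and $D=(1,1,3,4)$. For $k=1,2,3,4$, the vectors $(\delta_{kk},\dots,\delta_{k4})$ are $(1,2,5,5)$, $(1,4,4)$, $(3,7)$ and $(4)$. The point

$$y=(1,1,0,0),\qquad (s_0,\dots,s_4)=(0,1,7,4,0)$$

lies in $X_R$, although it provides a capacity of 6 for a total demand of 9. Step 1 discards one unit in each of periods 1 and 3, and gives $z=(1,0,1,0)$. The final plan is $y^*=z$, $x^*=(2,0,7,0)$, $s^*=(0,1,0,4,0)$.

**Remark.** The proof also covers the extension noted in [12]. There $y_t$ is an integer in $[0,v_t]$, both in the model and in the definition of $\delta$, with $v_t\in\mathbb Z_+\cup\{\infty\}$ and $0\le D_t\le v_tC_t$. Use the greedy rule $z_j=\lceil(D_j-a_{j-1})/C_j\rceil$, which takes values in $[0,v_j]$ and satisfies (12). In Step 2, add the missing set-ups by filling periods $n,n-1,\dots$ up to their bounds. The rest of the proofs of Lemma 1 and of the inequalities in Theorem 2 is unchanged. Under (4), the two optimal values again agree.

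## 5 Construction and Tightness of the Linear Program

We prove parts i) and ii) of Theorem 3. Part iii) then follows from Theorem 1.

### Computing the δ's

Part i) is immediate from the following recursion. It is Proposition 2 of [12], and is related to the method of Chung and Lin [3]. Here it comes from taking one greedy step in Lemma 1.

**Proposition 1.** *We have $\delta_{tt}=D_t$. For $k<t$, write $\delta_{k+1,t}=\alpha+\beta C_{k+1}$ with $\beta\in\mathbb Z$ and $0\le\alpha<C_{k+1}$. Then*

$$\delta_{kt}=D_k+\beta C_k+\min\{\alpha,C_k\}.$$

*Proof.* By (5), $\delta_{tt}=\min\{D_t,C_t\}=D_t$. For $k<t$, let $\rho$ be the claimed value of $\delta_{kt}$. Start the greedy plan in period $k$ with any stock $a\in[0,C_k)$, so that $a_k=a+C_kz_k-D_k\in[0,C_k)$. Applying Lemma 1 at $k$ and at $k+1$ gives

$$\Big\lceil\frac{\delta_{kt}-a}{C_k}\Big\rceil=z_k+\beta+\Big\lceil\frac{\alpha-a_k}{C_{k+1}}\Big\rceil=z_k+\beta+\Big\lceil\frac{\min\{\alpha,C_k\}-a_k}{C_k}\Big\rceil=\Big\lceil\frac{\rho-a}{C_k}\Big\rceil.$$

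The middle equality holds because both of its ceilings equal 1 if $a_k<\alpha$, and 0 otherwise. If $\delta_{kt}\ne\rho$, choose $a$ congruent modulo $C_k$ to the smaller of the two. The outer ceilings then differ, a contradiction. $\square$

### The convex hull of $X_R$

Part ii) is a known property of mixing sets [9, 11]. For completeness we prove it by rounding with one random shift. This device is standard: see systematic sampling [8], and the integrality proofs by dependent rounding of Bertsimas, Teo and Vohra [1].

*Proof of Theorem 3 ii).* Suppose that $y$ and $\mu^k$ are integral, that $\sigma^k$ is the unit vector with index $j$, and that (7) holds. Then (6) reads

$$y_{kt}+\mu^k-\lfloor\delta_{kt}/C_k\rfloor\ \ge\ f^k_t-f^k_j.$$

Rounding up the right-hand side gives exactly (9). So for such points (6) and (9) are equivalent.

Let $(s,y)\in X_R$. The least non-negative value of $s_{k-1}$ allowed by (6) is $\max_{t\ge k}(\delta_{kt}-C_ky_{kt})^+$. It has the form $C_k(\mu^k+f^k_j)$ with $\mu^k\in\mathbb Z_+$ and $k\le j\le n+1$. Taking $\sigma^k$ to be the unit vector with index $j$ satisfies (8) and (9). Now increase $\mu^k$ until (7) holds. Doing this for each $k$ shows that the projection of $Q$ contains $X_R$, and hence $\operatorname{conv}(X_R)$.

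Conversely, take a point of $Q$. Represent each of its coordinates $y_t$, $\mu^k$, $\sigma^k_j$ by an interval of that length on the real line, closed on the left and open on the right:

- For $y_t$ take $[y_{1,t-1},y_{1t})$.
- For each $k$, start at $y_{1,k-1}$ and move left. Lay down consecutively the interval for $\mu^k$, and then those for the $\sigma^k_j$ in order of non-increasing $f^k_j$.

The intervals occurring on the left-hand side of any one constraint (8) or (9) then partition a single interval.

Choose $\theta$ uniformly in $[0,1)$. Replace each of these coordinates by the number of points of $\theta+\mathbb Z$ in its interval, and define $s^\theta$ by (7) and $s^\theta_n=0$. An interval of length $L$ contains $\lfloor L\rfloor$ or $\lceil L\rceil$ such points, and $L$ on average. So the random point $(s^\theta,y^\theta,\mu^\theta,\sigma^\theta)$ takes finitely many values, and its mean is the given point.

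The random point satisfies (8), (9) and the bounds on $y,\mu,\sigma$, since all their right-hand sides are integers. By the first paragraph it satisfies (6). Finally, $s^\theta_0$ is non-negative with mean zero, so it vanishes with probability one. Thus $(s^\theta,y^\theta)\in X_R$ with probability one, and $(s,y)\in\operatorname{conv}(X_R)$. $\square$

**Remark.** The two other assertions of [12, Theorem 5] follow as they do there. Let $M_k$ be the set defined by $s_{k-1}\ge0$, $y\in\{0,1\}^n$ and (6) for one fixed $k$. The proof above, applied to this $k$ alone and without $s_0=s_n=0$, shows that block $k$ of (7)–(9), with its bounds, projects onto $\operatorname{conv}(M_k)$. Different blocks share no auxiliary variable. Hence $\operatorname{conv}(X_R)$ is the intersection of the sets $\operatorname{conv}(M_k)$ with $\{s_0=s_n=0\}$.

It is known that separation over the convex hull of one such mixing set takes $O(n\log n)$ time [10, 11]. This gives $O(n^2\log n)$ separation over $\operatorname{conv}(X_R)$. The cited routine plays no part in Theorems 1–3.

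## 6 Conclusion

When the stock $s_{k-1}$ is less than one batch, constraint (6) says precisely that $y$ has at least as many set-ups in $[k,t]$ as the greedy plan started from that stock. A greedy plan truncated at the levels $s$ always holds less than one batch, and after each truncation it restarts from one of these levels. The constraints of the relaxation therefore bound its set-ups block by block, which proves the theorem of Pochet and Wolsey.

The costs enter only through the final summation by parts. Under (1), with non-increasing set-up costs, the mixed integer relaxation $X_R$ therefore keeps the correct optimal value when $hs$ is replaced by any non-decreasing function of the stock vector.
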